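# Safety of Parameterised Multi-Agent Systems over Read/Write Databases: A Dichotomy for Isolation Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the safety of parameterised multi-agent systems whose agents read and write a shared relational database. Neither the number of agents nor the size of the database is bounded. Decision procedures for data-aware systems usually bound the stored data or restrict how data are joined. We impose neither restriction, and show that decidability is governed by the isolation level of the database.

In our model the agents are anonymous, keep data in registers, cannot generate fresh values, and synchronise with a finite-state environment under interleaved semantics. Transactions evaluate existential queries with joins and negated atoms, test that a conjunctive pattern of rows has never been inserted, and perform single and bulk writes.

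For an infinite family of isolation levels, we prove that safety is decidable exactly when the levels in use put no bound on the number of lost updates. Hence it is decidable under read atomic, causal and prefix consistency, and undecidable under parallel snapshot isolation, snapshot isolation and serialisability. The read-only part of the database may have acyclic foreign keys and linear orders. When it is purely relational, the decidable cases are 2EXPTIME-complete, and EXPTIME-complete if arities and patterns have bounded size. We also obtain decidability under serialisability when no transaction both reads and writes.

## 1 Introduction

Agents often coordinate through a database: robots record the locations they claim, and clients place and cancel orders. Such a system is unbounded in two ways, since neither the number of agents nor the amount of data is known at design time. Safety checking asks whether a bad state is unreachable for every number of agents and for all data.

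Felli, Gianola and Montali [17] check the safety of parameterised multi-agent systems (PMASs) with read-only relations by backward search. Their search terminates for interleaved PMASs under a *locality* condition, which forbids joins between the data of different agents. They leave as future work the extension to relational databases that agents can also write. The obstacle is well known: one process with an unbounded table can simulate a counter machine. Decidable classes of data-aware systems have therefore been obtained by bounding the data or by restricting the queries.

That simulation assumes that a process has the table to itself. In a PMAS the agents are anonymous, and whether one of them can obtain exclusive access depends on the *isolation level* of the database. We show that this determines decidability.

We extend interleaved PMASs with data registers and a transactional store. The environment remains finite-state, and agents have neither identifiers nor fresh values. Each isolation level in our family has a *loss bound*: the number of earlier writes to a row that a transaction may miss while writing that row itself. Our main theorem says that **safety is decidable if and only if all levels in use have an infinite loss bound**. No locality condition is needed, and agents may have any number of registers and use tables of any arity.

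Section 2 discusses related work. Section 3 defines the model and states the main results. Section 4 encodes runs as trees. Section 5 gives the decision procedure, the undecidability proof, a consequence for serialisable databases, and four extensions that destroy decidability. Section 6 concludes. The longer proofs are in the Appendix.

**Example scenario.** Red and blue robots leave a common base and move on an unknown map, along roads that are clear of snow. Robots of different colours must never occupy the same waypoint outside the base. Before entering a waypoint $w$, a red robot inserts the row $\mathit{Red}(w)$. In a second transaction it checks that $\mathit{Blue}(w)$ has not been inserted, and only then enters. Blue robots act symmetrically.

Is this protocol safe on every map and for any number of robots? The bad states compare the positions of two agents, so they are not local, and the tables grow with the map. The answer depends on the database: the protocol is safe under prefix consistency and unsafe under causal consistency. Our procedure decides both questions.

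## 2 Related Work and Contribution

### 2.1 Data-aware verification

Systems that update a relational database become decidable if its size stays bounded [3, 7], if only recently introduced values are modified [1], or if quantification over the updatable relations is restricted [15]. For relational artifact systems, backward search terminates under locality or for tree-like signatures [11]. The termination theorem of [17] adapts the locality argument to PMASs. For parameterised data-aware agents, [6] obtains semi-decidability results. In all these models, each step acts on the current contents of the database.

### 2.2 Parameterised verification with shared memory

Without atomic read-modify-write operations, an anonymous process can be imitated by copies of itself. This *copycat* principle underlies the decidability results of [16], and those of [19] for release/acquire memory. Both concern finitely many variables over finite domains.

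The closest results each lift one of these limits. Bertrand et al. [8] allow unboundedly many finite-valued registers, arranged in a sequence of rounds and accessed through a bounded window. Abdulla et al. [2] allow data values, but only finitely many shared registers. They prove PSPACE-completeness without fresh values and undecidability with them. Neither model has rows addressed by data, multi-row transactions or queries.

Our contribution compares with this literature as follows.

- **In the data dimension.** Tables are unbounded, are addressed by tuples of data, store data, and can be joined freely. To our knowledge, no earlier decidability result covers such a store shared by unboundedly many agents.

- **In the execution semantics.** The standard isolation levels are those of [12, 9]. Static analysis for such levels has largely studied robustness, that is, whether all executions are serialisable (e.g. [21]). We decide safety under the weak level itself. On the standard levels, our boundary is the prevention of lost updates, which is also a known obstacle to high availability [4].

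- **In the decidability guarantees.** We obtain a dichotomy over the whole family of levels, and matching complexity bounds for purely relational backgrounds.

- **In the theory.** We borrow the copycat principle and the ordering of a run by first occurrences from [16, 8]. Bottom-up saturation of types comes from Datalog satisfiability [18], the use of amalgamation from [10], and the splitting of conjunctive queries over tree-like structures from work on guarded negation [5]. The new step is an exact encoding of transactional runs by *timed trees*, in which every read has private copies of its writers. We then show that the remaining constraints between different branches have finite summaries.

## 3 RW-PMASs: Parameterised MASs with a Read/Write Database

### 3.1 Background databases

The read-only part of the database is a structure over a finite first-order signature $\Sigma$ that contains a constant $0$.

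**Definition 3.1.** A *background class* is a class $\mathcal K$ of finite $\Sigma$-structures, closed under isomorphism and substructures, with the following properties.

- **(K1)** Up to isomorphism, only finitely many members are generated by at most $n$ elements, and they can be listed effectively from $n$.
- **(K2)** Two members whose domains intersect in a common substructure are both substructures of some member (strong amalgamation).
- **(K3)** There are arbitrarily large members.

We call $\mathcal K$ *plain* if $\Sigma$ has only relation symbols and constants, and $\mathcal K$ contains all finite $\Sigma$-structures.

The databases over an acyclic schema with keys and foreign keys [11] also form a background class. Sorts are unary predicates, and foreign keys are unary functions with value $0$ outside their sort. Acyclicity gives (K1), and the union of two structures gives (K2). Any sort may also be linearly ordered, since two linear orders that agree on their intersection extend to their union.

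### 3.2 Agents and environment

**Definition 3.2.** An *RW-PMAS* consists of:

- finitely many *tables*, each with a key arity;
- an *environment*, which is a finite directed graph with letters on its edges and an initial state $s_0$;
- finitely many *control states*, some of them initial (one for each agent template), and a tuple $\bar x$ of *registers*;
- finitely many *actions*.

An action leads from one control state to another. It has parameters $\bar y$, a quantifier-free $\Sigma$-formula over $\bar x,\bar y$ as its guard, and a tuple of terms giving the new register values. Terms are $\Sigma$-terms over $\bar x,\bar y$ unless stated otherwise. There are two kinds of action.

A *synchronisation action* has a letter and a list of *peer atoms* $q(\bar t)$, where $q$ is a control state and $\bar t$ has one term for each register.

A *transaction action* has an isolation level (Section 3.3) and lists of:

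- *reads* $T(\bar t)=t$;
- *absence tests* $\neg\exists\bar z\,(T_1(\bar u_1)\wedge\dots\wedge T_m(\bar u_m))$ with $m\ge1$, where the $T_i$ are tables and each argument is a term or one of the variables $\bar z$;
- *writes*, each either *single*, $T(\bar t):=t$, or *bulk*, "$T(\bar z):=t$ where $\chi$". In a bulk write, the term $t$ and the quantifier-free $\Sigma$-formula $\chi$ may also mention $\bar z$.

Fix $D\in\mathcal K$. A *cell* is an expression $T(\bar d)$ with $\bar d$ in $D$. A *local state* is an expression $q(\bar d)$, and it is *initial* if $q$ is initial and $\bar d=\bar 0$. A *move* is an action together with a valuation of $\bar x,\bar y$ in $D$ that satisfies the guard. It thus starts in one local state and ends in another.

A move of a transaction action is called a *transaction*. It *inserts* the cells named by its single writes. It *writes* these cells and all cells whose key satisfies the condition of one of its bulk writes to their table. If several of its writes hit a cell, the last one gives the value.

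**Remark.** With a second constant $1$, an ordinary relation is a table in which insertion writes $1$ and single or bulk deletion writes $0$. A row is absent if it was never inserted or has value $0$. Using one action per disjunct, a transaction can therefore be guarded by any existential sentence over such relations, including negated atoms. On relations without deletions, absence tests are conjunctive `NOT EXISTS` subqueries.

### 3.3 Runs and isolation levels

A *run* on $D$ starts with finitely many agents in initial local states, the environment in $s_0$, and an empty *log*. An agent can execute only a move that starts in its current local state, and it then enters the end state of that move. There are two kinds of step.

- **Synchronisation step.** The environment takes an edge, and each agent in some non-empty set executes a synchronisation move with the letter of that edge. For each of these agents, the peer atoms of its move must be the current local states of pairwise distinct other agents.

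- **Transaction step.** One agent executes a transaction $t$. It chooses a *view* $V(t)$, which is a set of log entries allowed by the level of $t$. Then $t$ is appended to the log.
  - A read $c=d$ requires that $V(t)$ contain a writer of $c$, and that the last such writer $s$ give $c$ the value $d$. We say that $t$ *reads from* $s$, and draw an arrow $s\xrightarrow{\mathsf{wr}}t$.
  - An absence test requires that no values for $\bar z$ turn all its atoms into cells inserted by members of $V(t)$.

We also draw $s\xrightarrow{\mathsf{so}}t$ if $s$ is the previous transaction of the same agent.

**Definition 3.3.** A *visibility rule* has one of two forms.

- A *path rule* is a regular language $R\subseteq\{\mathsf{so},\mathsf{wr}\}^+$ that contains $\mathsf{so}^+\cup\{\mathsf{wr}\}$, given by a complete deterministic automaton. It requires $V(t)$ to contain every $s$ from which a path with label in $R$ leads to $t$.
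- The *prefix rule* requires $V(t)$ to be a prefix of the log that contains the agent's earlier transactions.

An *isolation level* is a visibility rule together with a *loss bound* $k\in\mathbb N\cup\{\infty\}$. The bound requires that, for each cell written by $t$, at most $k$ earlier writers of that cell lie outside $V(t)$. We also admit the levels PSI and SER in the table below. A level is *loss-tolerant* if $k=\infty$.

| Level | Condition on $V(t)$ | Loss bound |
|---|---|---|
| Read atomic (RA) | path rule $\mathsf{so}^+\cup\{\mathsf{wr}\}$ | $\infty$ |
| Causal consistency (CC) | path rule $\{\mathsf{so},\mathsf{wr}\}^+$ | $\infty$ |
| Prefix consistency (PC) | prefix rule | $\infty$ |
| Parallel snapshot isolation (PSI) | contains the agent's earlier transactions, and $V(s)$ for each $s\in V(t)$ | $0$ |
| Snapshot isolation (SI) | prefix rule | $0$ |
| Serialisability (SER) | the whole log | $0$ |

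These are the levels of [12, 9], with the log as the commit order. Other path rules express other session guarantees, and different actions may use different levels. Every level allows the whole log as a view, and every level forces an agent to see its own earlier transactions.

**Remark.** Synchronisation steps follow the interleaved semantics of [17]. To express a PMAS of that paper, use one letter for each pair of an environment state and an environment action, including the idle action. Agent formulae become guards and peer atoms after a case distinction on agent identities. The guard of the environment is added to those of the participating agents, and an idle agent move accompanies its local actions.

**Example (continued).** Suppose that a red and a blue robot both enter $w$ under PC, and that the red insertion comes first in the log. The view of the blue robot's test is a prefix containing the blue insertion. It therefore contains the red one, so the test fails. The other order is symmetric. Under CC, each robot may see only its own transactions, and both enter.

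### 3.4 The safety task

Let $q_{\mathit{bad}}$ be a non-initial control state of an RW-PMAS $\mathcal M$. We call $\mathcal M$ *unsafe* if, on some $D\in\mathcal K$, some run takes an agent to $q_{\mathit{bad}}$. Otherwise it is *safe*. Existential conditions on several agents, such as the collision in our example, reduce to this form by adding an observer template with suitable peer atoms.

**Theorem 3.4 (Dichotomy).** *Let $\mathcal K$ be a background class and $\mathcal L$ a set of isolation levels as in Definition 3.3. Safety over $\mathcal K$ of RW-PMASs that use only levels from $\mathcal L$ is decidable if and only if every level in $\mathcal L$ is loss-tolerant.*

**Theorem 3.5 (Complexity).** *For loss-tolerant levels and plain background classes, with the signature part of the input, safety is 2EXPTIME-complete. It is EXPTIME-complete under any fixed bound on the arities of relations and tables and on the number of atoms in an absence test.*

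The two directions of Theorem 3.4 are Theorems 5.3 and 5.5. Theorem 3.5 is proved in Appendix A.5.

## 4 RW-PMASs as Witness Trees

In this section all levels are loss-tolerant. A transaction that can commit can then also be prepared by a second agent, which delays its commit for as long as needed. So every read can be served by private copies of its writers, committed just before the reader takes its view. This turns a run into a tree. Absence tests and the environment still relate different branches, so the nodes of the tree carry times.

**Definition 4.1.** A *schedule* is a sequence $f_1,\dots,f_h$ of distinct environment edges, with $h\ge0$, such that:

- $f_1$ leaves $s_0$;
- for $j<h$, the tail of $f_{j+1}$ is reachable from the head of $f_j$ using edges of $U_j=\{f_1,\dots,f_j\}$.

We write $C_j$ for the set of edges that lie on a closed walk in $U_j$ through the head of $f_j$.

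Intuitively, $f_j$ is first used at time $j$, and the edges of $C_j$ may be used between times $j$ and $j+1$.

**Definition 4.2.** Fix a schedule and $D\in\mathcal K$. A *witness tree* is a finite rooted tree in which each node $u$ is labelled with a move over $D$ and a *time* $\tau(u)\in\mathbb Q$. A transaction node also has a *snapshot time* $\sigma(u)<\tau(u)$. A synchronisation node is marked *active* or *spare*.

Each child has exactly one of four roles: *predecessor*, *peer*, *supplier* or *source*. A node has only the children described below, and a child is spare exactly if it is a supplier.

Let $\mathrm{last}(v)$ be the first transaction node in the sequence formed by $v$, its predecessor, the predecessor of that node, and so on. Let $\lambda(v)$ be its time, or $-\infty$ if there is no such node. We draw a $\mathsf{wr}$ arrow from each source to its parent. If a transaction node $u$ has a predecessor $p$ and $\mathrm{last}(p)$ exists, we draw an $\mathsf{so}$ arrow from $\mathrm{last}(p)$ to $u$.

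The following must hold at every node $u$.

- **(W1)** The node has a predecessor for the start state of its move, and a peer for each of its peer atoms. The move of such a child ends in the local state in question, and its time is less than $\tau(u)$. The child may be missing if that local state is initial.

- **(W2)** If $u$ is active, then $j=\lfloor\tau(u)\rfloor$ lies in $\{1,\dots,h\}$. The letter of $u$ is that of $f_j$ if $\tau(u)=j$, and that of some edge in $C_j$ otherwise. The node has $j$ suppliers, all with time $\tau(u)$. The $i$-th supplier is a synchronisation node with the letter of $f_i$.

- **(W3)** If $u$ is a transaction node, it has a list of sources no longer than its list of reads. They are transaction nodes with time $\sigma(u)$. For each read $c=d$ of $u$, some source writes $c$, and the last source that does gives it the value $d$. If $u$ has a predecessor $p$, then $\lambda(p)<\sigma(u)$.

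- **(W4)** If $u$ is a transaction node, its absence tests hold for the set $\mathrm{Vis}(u)$. When $u$ uses the prefix rule, $\mathrm{Vis}(u)$ consists of all transaction nodes of the tree with time at most $\sigma(u)$. When $u$ uses a path rule $R$, it consists of the nodes from which a path of arrows with label in $R$ leads to $u$.

The tree is *bad* if its root is not spare and the move at the root ends in control state $q_{\mathit{bad}}$.

**Theorem 4.3.** *Suppose that $\mathcal M$ uses only loss-tolerant levels, and let $D\in\mathcal K$. Some run on $D$ reaches $q_{\mathit{bad}}$ if and only if, for some schedule, there is a bad witness tree over $D$.*

*Proof sketch.* A run is unfolded by copying each move once for every use that is made of it. A tree is executed in order of time, with one agent for each chain of predecessors. Sources overwrite whatever else a reader can see, and suppliers steer the environment to the required edge. The full proof is in Appendix A.1.

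## 5 Verification

### 5.1 A decision procedure for loss-tolerant levels

Fix a schedule. A *candidate* is a tree as in Definition 4.2 that is required to satisfy only (W1)–(W3). The *bag* $D_v$ of a node $v$ is the substructure generated by the valuation of its move. A candidate is *free* if, for each node $v$, every element that lies both in a bag inside the subtree of $v$ and in a bag outside it belongs to $D_v$.

**Lemma 5.1.** *If there is a bad witness tree over some member of $\mathcal K$, then there is a free one over some member of $\mathcal K$.*

The proof is in Appendix A.2. We next describe a finite summary of what a subtree can contribute to a failure of (W4).

**Violations.** Let $\psi$ be an absence test of some action. It inherits the visibility rule of that action. Replace each argument of $\psi$ that is a term by a new variable, and add an atom $\rho_\psi(\bar w)$ listing the new variables. Let $\mathrm{At}(\psi)$ be the resulting set of atoms. We write $\rho$ for the added atom when $\psi$ is clear.

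A transaction node *emits* the cells that it inserts. For each of its tests $\psi$, it also emits the fact $\rho_\psi(\bar d)$, where $\bar d$ lists the values of the replaced terms. All these facts have their arguments in the bag of the node.

A *violation* consists of a test $\psi$, an assignment $g$ of its variables, and for each $\alpha\in\mathrm{At}(\psi)$ a node $n(\alpha)$ that emits $g(\alpha)$, such that $n(\alpha)\in\mathrm{Vis}(n(\rho))$ for all $\alpha\ne\rho$. A candidate is a witness tree exactly when it has no violation.

**Matches.** For a non-empty set $X\subseteq\mathrm{At}(\psi)$, let $\partial X$ be the set of variables that occur both in $X$ and in $\mathrm{At}(\psi)\setminus X$. A *match of $X$ at $v$* consists of:

- an assignment $g$ of the variables of $X$ with $g(\partial X)\subseteq D_v$;
- for each $\alpha\in X$, a node $n(\alpha)$ in the subtree of $v$ that emits $g(\alpha)$.

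The following table defines when a match is *admissible*, and its *stamp* in that case.

| Rule of $\psi$ | Case | Admissible when | Stamp |
|---|---|---|---|
| prefix | $\rho\notin X$ | always | $\max_\alpha\tau(n(\alpha))$ |
| prefix | $\rho\in X$ | $\tau(n(\alpha))\le\sigma(n(\rho))$ for all $\alpha\in X\setminus\{\rho\}$ | $\sigma(n(\rho))$ |
| path | $\rho\notin X$ | each $n(\alpha)$ has a possibly empty path of arrows to $\mathrm{last}(v)$ | the map sending $\alpha$ to the state that the automaton for $R$ reaches on that path |
| path | $\rho\in X$ | $X=\mathrm{At}(\psi)$ and the match is a violation | a fixed symbol |

The paths in the third row are unique, because at most one arrow leaves each node. Under both rules, the admissible matches of $\mathrm{At}(\psi)$ at $v$ are exactly the violations within the subtree of $v$.

**Summaries.** The *profile* of $v$ has an entry for each $\psi$, each $X$, and each map $g_0:\partial X\to D_v$. The entry describes the admissible matches of $X$ at $v$ that extend $g_0$.

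- For a path rule, it is the set of their stamps.
- For the prefix rule, it is their least stamp if $\rho\notin X$, and their greatest stamp if $\rho\in X$. It is "none" if there are no such matches.

The *summary* of $v$ consists of $D_v$, the label of $v$ (move, times and mark), $\lambda(v)$, and the profile. Two summaries have the same *type* if they differ by an isomorphism of bags and an order automorphism of $\mathbb Q$ that fixes $1,\dots,h+1$.

A *tile* consists of a structure $A\in\mathcal K$, a parent label over $A$, and a list of children, each given by a role and a summary whose bag is a substructure of $A$. We require that $A$ be generated by the valuations of the parent and the children, and that (W1)–(W3) hold at the parent. These conditions refer only to information in the tile. Each node of a candidate determines a tile, and tiles have types just as summaries do.

**Lemma 5.2.** *There is a computable map from tiles to summaries, respecting types, that sends the tile of any node of a free candidate to the summary of that node.*

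The proof is in Appendix A.3. We call the value of this map the *output* of the tile.

> **Algorithm 1.** For each schedule, do the following.
> 1. Set $\mathcal S:=\emptyset$.
> 2. For every tile whose children's summaries all have types in $\mathcal S$, add the type of its output to $\mathcal S$. Repeat until $\mathcal S$ is stable.
> 3. Return UNSAFE if some member of $\mathcal S$ is not spare, has a move ending in $q_{\mathit{bad}}$, and has a profile that records no violation.
>
> If no schedule gives this answer, return SAFE.

**Theorem 5.3.** *For every background class and every RW-PMAS that uses only loss-tolerant levels, Algorithm 1 terminates and returns the correct answer.*

*Proof sketch.* There are finitely many types of tiles. By amalgamation and Lemma 5.2, the final set $\mathcal S$ consists of the summary types of the roots of free candidates. Theorem 4.3 and Lemma 5.1 then give correctness. The full proof is in Appendix A.4.

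### 5.2 Undecidability under a finite loss bound

The halting problem for two-counter machines started with empty counters is undecidable [20]. We translate such a machine into an agent program with registers $x_1,x_2$ and a unary table $\mathit{Next}$. Each instruction becomes a transaction.

- **Zero test:** check that $x_i=0$.
- **Increment:** choose $y\ne0$, test that $\mathit{Next}(y)$ has not been inserted, write $\mathit{Next}(y):=x_i$, and set $x_i:=y$.
- **Decrement:** check that $x_i\ne0$, read $\mathit{Next}(x_i)=y$, and set $x_i:=y$.

The halting state is $q_{\mathit{bad}}$.

**Lemma 5.4.** *In a run in which no cell of $\mathit{Next}$ is written twice, every agent that executes this program follows the computation of the machine. Conversely, if the machine halts, a single agent can execute the program up to $q_{\mathit{bad}}$ on any sufficiently large database, at any level.*

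*Proof.* In the first case, the writes define a partial function $F$ that is undefined at $0$, and every read agrees with $F$. By induction on the agent's steps, the value of counter $i$ is the unique $n$ with $F^n(x_i)=0$. In particular, it is zero exactly when $x_i=0$. For the converse, the agent takes the whole log as its view and picks a new element at each increment. ∎

**Theorem 5.5.** *For every background class and every level with a finite loss bound, safety is undecidable for RW-PMASs that use only this level.*

*Proof.* Let $k$ be the loss bound. Add tables $\mathit{Lock},\mathit{Ticket}_0,\dots,\mathit{Ticket}_k$ of arity $0$. For each $i\le k$, an agent in the initial state may execute a *ticket transaction*. It tests that $\mathit{Lock}$ has not been inserted, writes $0$ to $\mathit{Lock}$ and to $\mathit{Ticket}_i$, and enters a state $q_i$. From $q_0$, an agent may read all $k+1$ ticket cells and then start the program above.

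The view of a ticket transaction contains no earlier ticket transaction. By the loss bound, a run therefore contains at most $k+1$ ticket transactions. If some agent starts the program, all $k+1$ ticket cells have been written, so each ticket is taken exactly once. Thus only one agent ever enters $q_0$.

This agent is the only writer of $\mathit{Next}$, and it sees its own writes. Its absence tests ensure that no cell of $\mathit{Next}$ is written twice. By Lemma 5.4, it reaches $q_{\mathit{bad}}$ only if the machine halts.

Conversely, $k+1$ agents can take the $k+1$ tickets with empty views, since each misses at most $k$ writers. For PSI and SER we have $k=0$, and the empty view is the whole log. The holder of ticket $0$ then continues with full views. By (K3) and Lemma 5.4, it reaches $q_{\mathit{bad}}$ if the machine halts. ∎

### 5.3 Serialisable databases

Every run under SI or SER is also a run under PC. A SAFE answer for PC therefore proves safety under these stronger levels as well. For a natural class of systems we obtain an exact answer.

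Call a transaction action *read-only* if it has no writes, and *write-only* if it has no reads and no absence tests.

**Theorem 5.6.** *Over any background class, safety under SER is decidable for RW-PMASs in which every transaction action is read-only or write-only. For plain backgrounds, the complexity is as in Theorem 3.5.*

The proof, a reduction to PC, is in Appendix A.6. Thus atomic queries and atomic multi-row updates on a strongly consistent database do not by themselves cause undecidability. It arises when one transaction may do both.

### 5.4 Limits of the model

**Proposition 5.7.** *Over any background class and at any level, each of the following extensions makes safety undecidable:*

1. *disequalities between quantified variables in absence tests;*
2. *parameters whose values are guaranteed to be fresh in the run;*
3. *individual synchronisation [17], in which exactly one agent takes part in a step;*
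4. *concurrent synchronisation [17], in which every agent that can take part must do so.*

The proof is in Appendix A.7. Item 2 is known for shared registers [2].

## 6 Conclusions and Future Work

For anonymous agents without fresh values and with a finite-state environment, unbounded tables and unrestricted existential joins are compatible with decidable safety checking. Within our family of isolation levels, the boundary is whether the database limits lost updates. On the decidable side, this provides the read/write extension proposed in [17] without a locality condition.

Our absence tests range only over tables and ignore deletions. We do not know whether safety stays decidable for negated conjunctive queries over current contents. We have not treated liveness, nor environments that hold data. Algorithm 1 has not been implemented, and a practical version would need to represent summaries symbolically.

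## A Appendix

### A.1 Proof of Theorem 4.3

#### From runs to trees

Take a run on $D$ that reaches $q_{\mathit{bad}}$. List the environment edges that it uses in order of first use, as $f_1,\dots,f_h$. They form a schedule. Give the steps strictly increasing rational times below $h+1$, in such a way that the first use of $f_j$ has time $j$.

Suppose that an edge $e$ is taken at a time strictly between $j$ and $j+1$. Then it was also taken at some time at most $j$. The walk from that earlier use up to the present one is closed, lies in $U_j$, and contains both $e$ and $f_j$. Hence $e\in C_j$.

An *event* $o$ is the execution of a move by an agent in this run. Let $\tau_o$ be the time of its step. If $o$ is a transaction, choose a rational $\sigma_o$ strictly between the time of the last member of $V(o)$ and the time of the following step. If $V(o)$ is empty, choose $\sigma_o$ below the times of all steps. In both cases $\sigma_o<\tau_o$.

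We build the tree from the root down. Each node is a copy of an event $o$. It carries the move of $o$, a time that is at least $\tau_o$, and the snapshot time $\sigma_o$ if $o$ is a transaction. The root is a copy of an event that ends in $q_{\mathit{bad}}$, with its original time. Synchronisation nodes are active unless they are suppliers. A copy $u$ of $o$ receives the following children.

- Its predecessor is a copy of the previous event of the same agent, with its original time. It is missing if there is no such event.
- For each peer atom, take the agent that satisfies it in the run. The peer is a copy of that agent's last event before the step of $o$, with its original time. It is missing if the agent has not moved.
- If $u$ is active, then for $1\le i\le\lfloor\tau_o\rfloor$ its $i$-th supplier is a spare copy of an event of the step with time $i$. This copy gets the time $\tau_o$.
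- If $o$ is a transaction, its sources are copies of the transactions that it reads from, in log order. They get the time $\sigma_o$.

Every child other than a supplier copies an event of a strictly earlier step. A supplier copies an event of the same or an earlier step, and has no suppliers itself. So the tree is finite.

Condition (W1) holds because times are never lowered, and predecessors and peers keep their original times. Active nodes also keep their original times, so (W2) follows from the observation about $C_j$.

For (W3), consider a read $c=d$ of $o$. All sources copy members of $V(o)$, and one of them copies the last writer of $c$ in $V(o)$. That source is the last one to write $c$, and it writes $d$. The agent's previous transaction, if any, lies in $V(o)$ and so has time below $\sigma_o$.

For (W4), it suffices to show that every node in $\mathrm{Vis}(u)$ copies a member of $V(o)$. Under the prefix rule, such a node copies a transaction whose original time is at most $\sigma_o$, and these transactions form $V(o)$. Under a path rule, each arrow of the tree copies an arrow of the run with the same label, so the claim follows from the rule.

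#### From trees to runs

Take a bad witness tree over $D$. Its nodes are partitioned into maximal chains of predecessors. Create one agent for each chain, in the initial local state required by the lowest node of the chain. Create one further agent, which never moves, for each missing peer.

We go through the times and snapshot times of the tree in increasing order. At time $r$ we carry out the following jobs, one after another in any order.

- **(a)** For each transaction node with time $r$ that is not a source, execute it.
- **(b)** For each transaction node $u$ with $\sigma(u)=r$, execute its sources consecutively in their listed order. Let $P(u)$ be the log immediately afterwards.
- **(c)** If $r$ is not an integer, there is one job for each active node $u$ with time $r$. Put $j=\lfloor r\rfloor$ and choose an edge $e\in C_j$ with the letter of $u$. Lead the environment to the tail of $e$ along a simple path in $U_j$, taking each edge $f_i$ on it in a step with the $i$-th supplier of $u$. Then take $e$ in a step with $u$.
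- **(d)** If $r=j$ is an integer and some active node has time $r$, lead the environment to the tail of $f_j$ in the same way, using the suppliers of one such node. Then take $f_j$ in a single step with *all* active nodes of time $r$.

Every node that is not spare is executed exactly once, at its time. A spare node is executed at most once, also at its time. We check that this is a run.

*Agents.* When a node is executed, its predecessor and peers have already been executed, since they are not spare and have smaller times. A peer is the top of its chain, so its agent stays in the required local state. The agents serving the peer atoms of a node are distinct from each other and from the executing agent. Nodes executed in the same step belong to different agents, because times increase strictly along a chain.

*The environment.* We show that the paths in (c) and (d) exist. Regard $s_0$ as the head of a fictitious edge $f_0$. Suppose that the last job of kind (c) or (d) had its time in $[j,j+1)$, and put $j=0$ if there was none. The environment is then at the head of $f_j$ or of an edge in $C_j$, and so it can reach the head of $f_j$ within $U_j$.

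Let the next such job have its time in $[j',j'+1)$.

- If it has kind (d), then $j'>j$. By the definition of a schedule, the tail of $f_{j'}$ is reachable within $U_{j'}$.
- If it has kind (c), then $j'\ge j$. The head of $f_{j'}$ is reachable within $U_{j'}$, and from there so is the tail of every edge in $C_{j'}$.

In both cases we may take the path to be simple, so it needs each supplier at most once.

*Transactions.* Give a transaction node $u$ the view $P(u)$ if it uses the prefix rule, and the view $\mathrm{Vis}(u)$ if it uses a path rule.

In the first case, the view consists of nodes with time at most $\sigma(u)$, so it is contained in $\mathrm{Vis}(u)$. It is a prefix of the log. By (W3) it contains the agent's earlier transactions.

In the second case, the view contains the sources of $u$, because $\mathsf{wr}\in R$. Times increase strictly along arrows, and the $\mathsf{so}$ arrow into $u$ starts at a time below $\sigma(u)$. Hence all other members of the view have times below $\sigma(u)$.

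So in both cases the view is part of the log when $u$ is executed, it is contained in $\mathrm{Vis}(u)$, and its last entries are the sources of $u$ in their listed order. The reads of $u$ therefore hold by (W3), and its absence tests hold by (W4).

Moreover, $u$ reads only from its sources. Every arrow of the run is thus an arrow of the tree, and so the views satisfy the path rules. The loss bounds are infinite and impose nothing.

Finally, the root is not spare, so it is executed and the run reaches $q_{\mathit{bad}}$. ∎

### A.2 Proof of Lemma 5.1

We first describe a construction that is used again in Appendix A.4.

**Gluing.** Suppose we are given $A\in\mathcal K$, a label over $A$, and free candidates $\mathcal T_1,\dots,\mathcal T_l$ over structures $D^1,\dots,D^l\in\mathcal K$. Suppose also that each $\mathcal T_i$ has a role and an embedding of its root bag into $A$, such that (W1)–(W3) hold between the given label and the images of the roots.

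Put $A_0=A$. For $i=1,\dots,l$, rename the elements of $D^i$ so that the embedding becomes an inclusion and all other elements of $D^i$ lie outside $A_{i-1}$. By (K2), some $A_i\in\mathcal K$ has both $A_{i-1}$ and $D^i$ as substructures.

Place the trees below a new root with the given label. Guards and the conditions of bulk writes are quantifier-free, so they are unaffected by passing to a superstructure. The result is therefore a candidate over $A_l$.

This candidate is free. By construction, an element that lies in a bag of $\mathcal T_i$ and in a bag outside $\mathcal T_i$ belongs to the root bag of $\mathcal T_i$. This is the required property for the root of $\mathcal T_i$. For a deeper node $v$ of $\mathcal T_i$, that root bag lies outside the subtree of $v$, so the property follows from the freeness of $\mathcal T_i$.

**Unravelling.** Take a bad witness tree over $D$. For each node $u$, we construct by induction a free candidate $\mathcal T_u$ with the same shape, actions, roles, marks and times as the subtree of $u$. We also construct a map $\pi_u$ from the union of its bags to $D$. This map sends each bag isomorphically onto the corresponding original bag, and each valuation to the original valuation.

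For the induction step, glue the trees $\mathcal T_v$ of the children $v$ below the label of $u$. Take $A=D$, and embed the root bag of $\mathcal T_v$ by $\pi_v$. After the renaming, the maps $\pi_v$ and the identity on $D_u$ agree wherever their domains overlap. Let $\pi_u$ be their union.

Visibility depends only on shape, actions, roles and times. The map $\pi_u$ sends the facts emitted by a node to the facts emitted by the corresponding original node. So a violation in the tree built for the root, composed with this map, would be a violation in the original tree. Hence the new tree is a free bad witness tree. ∎

### A.3 Proof of Lemma 5.2

Let $u$ be a node of a free candidate, and let $A$ be the structure of its tile. The bag and the label of $u$ are read off the tile. If $u$ is a transaction node, then $\lambda(u)=\tau(u)$. Otherwise $\lambda(u)$ is inherited from the predecessor, or is $-\infty$ if there is none. It remains to compute the profile.

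**Splitting a match.** Let $(g,n)$ be a match of $X$ at $u$. Partition $X$ into *blocks*. For each child, the atoms sent into its subtree form one block, if there are any. Each atom sent to $u$ itself forms a singleton block.

Let $Y$ be the block of a child $v$, and let $z\in\partial Y$. Then $g(z)$ lies in a bag inside the subtree of $v$. Either $z$ occurs in another block, or $z\in\partial X$ and $g(z)\in D_u$. In both cases $g(z)$ also lies in a bag outside that subtree. By freeness, $g(z)\in D_v$. So the restriction of $(g,n)$ to $Y$ is a match at $v$.

Conversely, fix a partition of $X$ into blocks assigned in this way. Fix also a map from the union of the sets $\partial Y$ to $A$ that sends $\partial X$ into $D_u$. Note that $\partial X$ is contained in this union. Any matches of the blocks that agree with this map combine into a match of $X$ at $u$, because a variable of a block $Y$ that is not in $\partial Y$ occurs in no other block.

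We can therefore enumerate these partitions and maps, and choose the matches of the blocks independently. For a singleton block at $u$, the possible matches are given by the facts that $u$ emits. We now show that, for the other blocks, the profiles of the children contain all the information needed.

**Prefix rule.** A singleton block at $u$ has stamp $\sigma(u)$ if its atom is $\rho$, and $\tau(u)$ otherwise.

If $\rho\notin X$, the stamp of the combined match is the maximum of the stamps of the blocks. Its least value is obtained from the least stamps of the blocks.

If $\rho\in X$, the combined match is admissible exactly when the block containing $\rho$ is admissible and its stamp is at least that of every other block. Its stamp is then the stamp of the block containing $\rho$. So it suffices to consider the greatest stamp for that block and the least stamps for the others. These are the values recorded in the profiles.

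**Path rule.** First let $\rho\notin X$.

If $u$ is a synchronisation node, then $\mathrm{last}(u)$ is inherited from the predecessor. The match is admissible exactly when it consists of one admissible block at the predecessor, and the stamp is unchanged.

If $u$ is a transaction node, the match is admissible exactly when every block either lies at $u$, or is admissible at the predecessor or at a source. Atoms at $u$ receive the initial state of the automaton. States coming from the predecessor are advanced by $\mathsf{so}$, and states coming from a source by $\mathsf{wr}$.

Now let $X=\mathrm{At}(\psi)$. The set $\mathrm{Vis}(n(\rho))$ lies in the subtree of $n(\rho)$. So a violation either lies within the subtree of one child, where it is recorded, or has $n(\rho)=u$. The second case occurs exactly when $u$ emits some fact $\rho_\psi(\bar d)$, and $\mathrm{At}(\psi)\setminus\{\rho\}$ has an admissible match at $u$ that sends $\bar w$ to $\bar d$ and whose stamp consists of accepting states. These stamps have just been computed.

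This procedure applies to any tile. It uses times only through comparisons, so it respects types. ∎

### A.4 Proof of Theorem 5.3

**Termination.** There are finitely many schedules. The number of children in a tile is bounded by one plus the number of peer atoms, reads and environment edges of $\mathcal M$. So the structure of a tile has boundedly many generators, and by (K1) the possible structures can be listed.

Over each such structure there are finitely many moves, profile entries and automaton stamps. Only boundedly many times occur in a tile. Up to the allowed automorphisms, they are determined by their order relative to each other and to $1,\dots,h+1$. Hence the types of tiles form a finite computable set, and Algorithm 1 terminates.

**Correctness.** Fix a schedule. We claim that the final set $\mathcal S$ is the set of summary types of the roots of free candidates over members of $\mathcal K$.

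Subtrees of free candidates are free. By induction on height and Lemma 5.2, the summary type of every such root belongs to $\mathcal S$.

For the converse, we use induction on the order in which types enter $\mathcal S$. Consider a tile whose children's summary types are realised by free candidates. For each child, apply to its candidate an order automorphism of $\mathbb Q$ that fixes $1,\dots,h+1$ and sends the times in its root summary to those in the tile. Such automorphisms preserve (W1)–(W3) and freeness.

Now glue the candidates as in Appendix A.2, using the structure and the parent label of the tile. We obtain a free candidate whose root determines the given tile. By Lemma 5.2, the summary of its root is the output of the tile. This proves the claim.

The profile of the root records whether a candidate has a violation. So step 3 succeeds exactly when there is a free bad witness tree for the schedule. By Lemma 5.1 and Theorem 4.3, this happens for some schedule exactly when $\mathcal M$ is unsafe. ∎

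### A.5 Proof of Theorem 3.5

**Upper bounds.** Let $N$ be the size of the input. Let $a\ge1$ bound the arities, and let $m\ge1$ bound the number of atoms in an absence test.

Over a plain class, a tile has $O(N)$ children and $O(N^2)$ elements, so its structure is described by $N^{O(a)}$ bits. A test has at most $am$ variables. A profile is therefore described by $N^{O(am)}$ bits and times. The relative order of $M$ times is described by $O(M\log M)$ bits.

Thus there are $2^{N^{O(am)}}$ types of tiles, and the output of each can be computed within the same time bound. There are $2^{O(N\log N)}$ schedules. Algorithm 1 therefore runs in time $2^{N^{O(am)}}$. This is exponential for fixed $a$ and $m$, and doubly exponential in general.

**Lower bounds.** Neither reduction uses tables, so both apply to every choice of levels.

Consider a Datalog program whose rule bodies may contain quantifier-free $\Sigma$-formulae. Use an environment with one state and one loop. Make each derived predicate a control state, padding argument tuples with $0$. Turn each rule into a synchronisation action from a separate initial state. The variables of the rule are its parameters, the derived atoms in the body are its peer atoms, and the head is its end state.

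Every reachable non-initial local state is a derivable fact, by induction on the run. Conversely, a derivation tree can be executed bottom-up with one agent per node. So unsafety expresses that a goal fact is derivable on some database.

It is EXPTIME-hard to decide whether a Datalog program over the domain $\{0,1\}$ derives a given fact [14]. Add to each rule the conditions that $0\ne1$ and that its variables take values in $\{0,1\}$. This gives EXPTIME-hardness without any background relations.

For the general case, we use that alternating exponential space equals 2EXPTIME [13]. Take an alternating machine that uses space $2^p$, with $p$ polynomial in the input length, and whose non-halting configurations have two successors each. Write configurations as words of length $2^p$ in which one symbol also carries the state. Each symbol of either successor is then determined by the three symbols around its position, with blanks beyond the ends.

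For each symbol $\gamma$, take a background relation $P_\gamma(z,\bar\imath)$, where the address $\bar\imath$ ranges over $\{0,1\}^p$. Every rule requires $0\ne1$. Say that *$z$ has $\gamma$ at $\bar\imath$* if $P_\gamma(z,\bar\imath)$ holds and no other $P_{\gamma'}(z,\bar\imath)$ does. This condition and the successor relation on addresses have quantifier-free definitions of polynomial size.

A derived predicate with an address argument can therefore sweep through all addresses and check a quantifier-free condition at each. Such sweeps define predicates $\mathit{Init}(z)$ and $\mathit{Succ}_b(z,z')$ for $b=1,2$. The first holds exactly when $z$ encodes the initial configuration. If $z$ encodes a non-halting configuration, the second holds exactly when $z'$ encodes its $b$-th successor.

Add rules that derive $\mathit{Acc}(z)$ in three cases:

- $z$ has an accepting state at some address;
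- $z$ has an existential state at some address, and $\mathit{Succ}_b(z,z')$ and $\mathit{Acc}(z')$ hold for some $b$ and $z'$;
- $z$ has a universal state at some address, and for each $b$ these two facts hold for some $z'$.

The goal is derived from $\mathit{Init}(z)$ and $\mathit{Acc}(z)$.

If the machine accepts, the goal is derivable on a database with one element for each configuration of an accepting computation tree. Conversely, on any database, induction on derivations shows that if $z$ encodes a configuration and $\mathit{Acc}(z)$ is derived, then the machine accepts from that configuration. Both complexity classes are closed under complement, so the bounds hold for safety. ∎

### A.6 Proof of Theorem 5.6

Obtain $\mathcal M'$ from $\mathcal M$ by changing every level to PC and splitting each read-only action in two. First, an *empty* transaction with guard true moves the agent to a new intermediate control state and keeps its registers. The original action is then taken from that state.

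A run of $\mathcal M$ gives a run of $\mathcal M'$ by inserting the empty transactions and using full views.

Conversely, take a run of $\mathcal M'$. For each execution $t$ of an original read-only action, mark the point of the run just after the last member of $V(t)$. This view contains the agent's preceding empty transaction, so the marked point lies between that transaction and $t$. Move every such $t$ back to its marked point, and delete the empty transactions.

The moves of each agent stay in the same order. Its local state changes only during periods that it previously spent in an intermediate state. No peer atom mentions these states, so all synchronisation steps remain possible.

Writing transactions keep their positions. Since $V(t)$ was a prefix, the writers that now precede $t$ are exactly the writers in $V(t)$. So the reads and tests of $t$ hold with the whole log as its view. Write-only transactions are possible with any view. We have thus obtained a run of $\mathcal M$ under SER, and it reaches $q_{\mathit{bad}}$ if the original run did.

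The reduction is polynomial and preserves arities and tests, so Theorem 5.3 and the upper bounds of Theorem 3.5 apply. The lower bounds use no tables and apply as well. ∎

### A.7 Proof of Proposition 5.7

We adapt the program of Section 5.2. In each case, a halting computation is simulated as in Lemma 5.4. It remains to ensure that $q_{\mathit{bad}}$ is unreachable otherwise.

1. Replace $\mathit{Next}$ by a binary table $\mathit{Link}$, and drop all reads and tests. An increment chooses $y\ne0$, inserts $\mathit{Link}(y,x_i)$, and sets $x_i:=y$. A decrement requires $x_i\ne0$, chooses $y$, inserts $\mathit{Link}(x_i,y)$, and sets $x_i:=y$. Before entering $q_{\mathit{bad}}$, the agent tests
$$\neg\exists z,z',z''\,\bigl(\mathit{Link}(z,z')\wedge\mathit{Link}(z,z'')\wedge z'\ne z''\bigr).$$
It sees its own insertions, so if the test succeeds they form a partial function undefined at $0$. The argument of Lemma 5.4 then applies to this function.

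2. Let every increment choose a fresh value $y$. Then no cell of $\mathit{Next}$ is written twice, and Lemma 5.4 applies.

3. Give the environment a single edge between two distinct states. Let the one agent that takes part in this step start the program. It is the only writer of $\mathit{Next}$, so we conclude as in Theorem 5.5.

4. Let the environment be a path with three distinct letters. On the first letter, each agent chooses to become a candidate or a follower. On the second, followers have a move that changes nothing, and a candidate that has another candidate as a peer moves to a dead state. On the third, a surviving candidate starts the program. Since participation is compulsory, at most one candidate survives. One does survive in a run with one candidate and one follower. We again conclude as in Theorem 5.5. ∎
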